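# Extending the Cycle Counting Range of Message Passing to Three Times the Girth

Claude

*Autonomous unpublished manuscript*

## Abstract

The numbers of short cycles in a Tanner graph are a standard design criterion for low-density parity-check (LDPC) codes. On a graph of girth $g$, the message passing algorithm of Karimi and Banihashemi counts the cycles of length less than $2g$, and the spectral methods developed since have the same range. From length $2g$ on, a closed non-backtracking walk may intersect itself, and it has been unclear how much further message passing can go. We answer this question with the idea behind I$^2$-GNNs, which is to give identifiers to a root and its neighbor and to remove degenerate walks by multiplying the resulting messages. We prove that three local identifiers suffice to count the cycles of every length less than $3g$. For a graph with $m$ edges and maximum degree $\Delta$, this takes $O(g^2\Delta m^2)$ time and $O(gm)$ space. Moreover, the range is optimal: whenever $8$ divides $g$, message passing cannot count $3g$-cycles, even if all neighbors of the root carry distinct identifiers. To prove this, we show that $24$ is the first cycle length at which two generalized quadrangles of the same order can differ. This also refutes the quadrangle case of a conjecture of De Winter, Lazebnik and Verstraëte.

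## 1 Introduction

The performance of an LDPC code under iterative decoding is closely tied to the short cycles of its Tanner graph. Code designers therefore look at the girth $g$ and also at the numbers of cycles of the next few lengths (Halford & Chugg, 2006). Enumerating these cycles takes time exponential in their length, which has led to a line of work on counting them without enumeration.

Halford & Chugg (2006) count cycles of lengths $g$, $g+2$ and $g+4$ in bipartite graphs. Karimi & Banihashemi (2013), in work first presented in 2010, reach every length below $2g$ by message passing in $O(gm^2)$ time. Later work made this computation faster or expressed it through spectra (Li et al., 2015; Dehghan & Banihashemi, 2019; 2020), but kept the range. These methods count closed non-backtracking walks, and such a walk is guaranteed to be a cycle only below length $2g$. To our knowledge, the following question has remained open: *on graphs of girth $g$, up to which length can message passing count cycles?*

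A hint comes from graph learning. Huang et al. (2023) introduce I$^2$-GNNs, which label a root and one of its neighbors before passing messages. They count $6$-cycles by multiplying path counts at each node and subtracting the patterns in which the paths overlap. Their result concerns short cycles in arbitrary graphs, but in terms of girth it reaches length $2g$ at $g=3$. For general $g$, a walk can overlap itself along a long path, so the list of patterns grows with $g$. Our main observation is that the patterns need not be listed. A shared path has one more node than it has edges. Subtracting shared edges from shared nodes therefore counts it exactly once, and both quantities are visible to local identifiers.

**Main contributions.**

- We prove a three-term identity that separates cycles from self-intersecting walks at all lengths below $3g$. It yields I$^3$ message passing, which counts these cycles in $O(g^2\Delta m^2)$ time. For Tanner graphs of girth $6$, $8$, $10$ and $12$, the range of message passing grows from $10$, $14$, $18$ and $22$ to $16$, $22$, $28$ and $34$. We also obtain counts at node and edge level.
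- We prove a matching limit for all message passing algorithms that place identifiers on a root and its neighbors. They cannot count $3g$-cycles when $8\mid g$, and for every $g$ they fail at some length at most $3g+21$.
- We show that the number of $L$-cycles of a generalized quadrangle depends only on its order for $L\le 22$, and we determine how it depends on the quadrangle for $L=24$. The corresponding question for projective planes was recently settled by Li (2026).

## 2 Preliminaries

Let $G$ be a finite simple graph with $n$ nodes, $m$ edges and no isolated nodes. We write $d_u$ for the degree of $u$, $\Delta$ for the maximum degree, and $C_L$ for the number of $L$-cycles. We set $C_x=0$ unless $x$ is an integer at least $3$. Throughout, $G$ has girth at least $g$, where $3\le g\le n$.

A *dart* is an oriented edge $a=(u,v)$. It has tail $u$, head $v$ and reverse $\bar a=(v,u)$. A walk is *non-backtracking* if no dart is immediately followed by its reverse. The non-backtracking matrix $B$ (Hashimoto, 1989) is indexed by darts. It has $B_{ab}=1$ if the head of $a$ is the tail of $b$ and $b\ne\bar a$, and $B_{ab}=0$ otherwise.

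An *$L$-tour* is a sequence of darts $w=(a_i)_{i\in\mathbb Z_L}$ with $B_{a_ia_{i+1}}=1$ for all $i$. There are $\operatorname{tr}B^L$ such tours. A tour is *simple* if it goes once around a cycle, and *doubled* if it goes twice around a cycle.

Below we specify the class of algorithms that we study.

**Definition 2.1 (Locally labeled message passing).** The algorithm performs one run for each root $u$ and each bijection from the neighbors of $u$ to $\{1,\dots,d_u\}$. The root gets label $0$, its neighbors get their numbers, and all other nodes are blank.

Every dart carries a state, initialized from the labels of its ends. In each round, the new state of $a$ is an arbitrary function of the states of $a$ and $\bar a$, and of the multisets of states entering and leaving each end of $a$. Arbitrary multiset functions then aggregate the final states over darts, over labelings and over roots.

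**Definition 2.2 (Counting at girth $g$).** A class of algorithms *can count $L$-cycles at girth $g$* if one of its members outputs $C_L$ on every graph of girth at least $g$.

Definition 2.1 places no bound on the number of rounds or the size of a message. It covers I$^2$-GNNs, which use only the labels $0$ and $1$. It also covers the basic algorithm of Karimi & Banihashemi (2013), in which the root sends a different variable along each of its edges.

## 3 Counting power of non-backtracking walks

We will repeatedly use the following standard fact.

**Lemma 3.1.** *A non-backtracking walk of positive length with equal ends has length at least $g$. Two distinct non-backtracking walks from $x$ to $y$ have total length at least $g$.*

Indeed, in a forest the only non-backtracking walk between two nodes is the path joining them. So in both cases the edges used contain a cycle. The lemma explains the known counting range.

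**Proposition 3.1 (Karimi & Banihashemi, 2013).** *If $L<2g$, then every $L$-tour is simple, and hence $C_L=\operatorname{tr}B^L/(2L)$.*

This holds because a repeated node cuts a tour into two closed walks, each of length at least $g$.

**Remark 3.1.** At length $2g$, a tour can follow two $g$-cycles that share a node or a path. At length $2g+2$ it can cover a subdivision of $K_4$. So the walks that have to be removed soon include patterns of treewidth three.

## 4 I$^3$ message passing

### 4.1 Counting below three times the girth

We detect overlaps with a symmetric weight on pairs of darts:

$$
\kappa(a,c)=\mathbb 1_{a,c\text{ have the same tail}}-\mathbb 1_{a,c\text{ lie on the same edge}}. \tag{1}
$$

Thus $\kappa(a,c)=1$ for distinct darts with the same tail, $\kappa(a,\bar a)=-1$, and all other values are zero. For a tour $w=(a_0,\dots,a_{L-1})$, define

$$
A(w)=\sum_{i<j}\kappa(a_i,a_j),\qquad X(w)=\sum_{i<j<k<l}\kappa(a_i,a_k)\,\kappa(a_j,a_l).
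$$

Intuitively, $A$ counts the places where the tour meets itself, regardless of how long each meeting lasts, and $X$ counts pairs of such places. The girth leaves room for at most two of them.

**Theorem 4.1.** *For every $L$-tour $w$ with $L<3g$,*

$$
1-A(w)+X(w)=\begin{cases}1&\text{if $w$ is simple or doubled,}\\0&\text{otherwise.}\end{cases}
$$

We sum this identity over all tours using three identifiers, and call the resulting algorithm **I$^3$ message passing**.

Formally, choose a root $u$ and an ordered pair $(v,v')$ of its neighbors, possibly equal. Put $a=(u,v)$. Put $c=(u,v')$ if $v'\neq v$, and $c=\bar a$ if $v'=v$. These $\sum_u d_u^2$ choices list every pair $(a,c)$ with $\kappa(a,c)\ne0$ exactly once.

For $e\in\{a,c\}$, initialize $f_e^{(0)}(b)=r_e^{(0)}(b)=\mathbb 1_{b=e}$ and pass forward and backward messages:

$$
\begin{aligned}
f_e^{(\ell+1)}(b)&=\sum_{b':\ \mathrm{head}(b')=\mathrm{tail}(b)}f_e^{(\ell)}(b')\;-\;f_e^{(\ell)}(\bar b),\\
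r_e^{(\ell+1)}(b)&=\sum_{b':\ \mathrm{tail}(b')=\mathrm{head}(b)}r_e^{(\ell)}(b')\;-\;r_e^{(\ell)}(\bar b).
\end{aligned}\tag{2}
$$

Then $f_e^{(\ell)}(b)=(B^\ell)_{eb}$ and $r_e^{(\ell)}(b)=(B^\ell)_{be}$. Write $R=\sum_{\ell\ge1}z^\ell B^\ell$, with all polynomials taken modulo $z^{3g}$. After $3g-1$ rounds, each dart $b$ can form the products

$$
\varphi(b)=R_{ab}R_{bc},\qquad \psi(b)=R_{cb}R_{ba}.
$$

The readout of the run is a sum over nodes minus a sum over edges:

$$
Y_{ac}=\sum_{x}\Big(\sum_{\mathrm{tail}(b)=x}\varphi(b)\Big)\Big(\sum_{\mathrm{tail}(b)=x}\psi(b)\Big)-\sum_{\{b,\bar b\}}\big(\varphi(b)+\varphi(\bar b)\big)\big(\psi(b)+\psi(\bar b)\big). \tag{3}
$$

Finally, the graph readout is

$$
H(z)=\sum_{a,c}\kappa(a,c)\,\big(Y_{ac}-2R_{ac}R_{ca}\big).
$$

**Theorem 4.2.** *For $3\le L<3g$,*

$$
2C_L+C_{L/2}=\frac{\operatorname{tr}B^L}{L}+\frac14\,[z^L]H(z). \tag{4}
$$

*Consequently, locally labeled message passing can count all cycles of length less than $3g$ at girth $g$. All these counts together take $O(g^2m\sum_ud_u^2)=O(g^2\Delta m^2)$ operations on $O(\log n)$-bit integers, and $O(gm)$ words of memory.*

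The longer range thus costs a factor $O(g\Delta)$ over the algorithm of Karimi and Banihashemi. Two extensions are useful in code design.

**Proposition 4.1.**

1. *For any one length $L<3g$, the numbers of $L$-cycles through every edge and every node can be computed with $O(g^2\Delta m^2)$ arithmetic operations in total.*
2. *For the Tanner graph of a quasi-cyclic code with circulant size $Z$, the time in Theorem 4.2 drops to $O(g^2\Delta m^2/Z)$. For a fixed base matrix and fixed $g$, this is linear in the block length.*

Theorems 4.1 and 4.2 and Proposition 4.1 are proved in Appendix A.

### 4.2 The limit at three times the girth

It is natural to try for a longer range by labeling more neighbors of the root. Generalized polygons show that this does not help.

We identify a *generalized $k$-gon of order $(s,t)$* with its incidence graph. This is a bipartite graph of diameter $k$ and girth $2k$ in which points have degree $t+1$ and lines have degree $s+1$. The *$r$-subdivision* of a graph replaces every edge by a path of length $r$.

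**Proposition 4.2.** *For every $r\ge1$, a locally labeled message passing algorithm gives the same output on the $r$-subdivisions of any two generalized $k$-gons of the same order.*

Together with Theorem 4.2, this shows that the order of a generalized $k$-gon determines its cycle counts at all lengths below $6k$. For quadrangles, where $k=4$, we determine what happens at the next length. Let $S$ be the $2$-subdivision of $K_{3,3}$, and let $N_S(\Gamma)$ be the number of subgraphs of $\Gamma$ isomorphic to $S$. Geometrically, these are the $3\times3$ grids and their duals.

**Theorem 4.3.** *There is a polynomial $P$ such that every generalized quadrangle $\Gamma$ of order $(s,t)$ satisfies*

$$
C_{24}(\Gamma)=P(s,t)-6\,N_S(\Gamma).
$$

*If $q$ is a power of $2$, then the symplectic quadrangle $W(q)$ has strictly fewer $24$-cycles than every other generalized quadrangle of order $(q,q)$. Other such quadrangles exist whenever $q\ge8$.*

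The $r$-subdivision of a quadrangle has girth $8r$, and its $24r$-cycles correspond to the original $24$-cycles. Proposition 4.2 and Theorem 4.3 therefore give our negative result.

**Theorem 4.4.** *Locally labeled message passing cannot count cycles of length $24\lceil g/8\rceil$ at girth $g$, even on bipartite graphs. In particular, it cannot count $3g$-cycles when $8\mid g$.*

Proposition 4.2 and Theorem 4.3 are proved in Appendix B. Theorems 4.2 and 4.4 locate the first length that cannot be counted: it is **exactly $3g$** when $8\mid g$, and it always lies between $3g$ and $3g+21$. Note that Theorem 4.4 concerns the class in Definition 2.1. It is not a time lower bound for arbitrary algorithms.

**Remark 4.1.** Conjecture 6 of De Winter et al. (2008) concerns $k\in\{3,4,6\}$, a fixed even length at least $2k$, and large $q$. It asserts that the generalized $k$-gons of order $(q,q)$ are exactly the graphs with the most cycles of that length, among bipartite graphs of girth at least $2k$ with the same part sizes. In particular, all such polygons would have equal counts. Li (2026) refuted the case $k=3$. Theorem 4.3 refutes the case $k=4$.

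## 5 Related Works

**Cycle counting in Tanner graphs.** The closest work is Karimi & Banihashemi (2013), who also describe the self-intersecting walks that stop their algorithm at length $2g$. The forward recursion in (2) is their message update. Li et al. (2015) reduce its cost and exploit circulant symmetry, as we do in Proposition 4.1. Dehghan & Banihashemi (2019; 2020) study counts below $2g$ through spectra. Gholami & Gholami (2023) count longer cycles for codes built from circulant or affine permutation matrices. Theorem 4.2 needs no algebraic structure.

**General subgraph counting.** Cycle counts are linear combinations of homomorphism counts (Lovász, 2012; Curticapean et al., 2017), but the number of patterns grows quickly with the length. Komarath et al. (2023) count cycles of length at most $9$ in $\tilde O(m^2)$ time, which is better than Theorem 4.2 at $g=3$, and cycles of length at most $11$ in $\tilde O(m^3)$ time. Voropaev (2013) derives formulas up to length $20$ for bipartite graphs of girth at least six.

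Counting in halves (Björklund et al., 2009) handles about $n(d-1)^{L/2}$ paths in a $d$-regular graph. This is preferable when the girth is very small compared with $\log n$. For fixed $d$, girth $\gamma\log_{d-1}n$ and $L$ near $3g$, it amounts to about $n^{1+3\gamma/2}$ paths, whereas our time is $O(n^2\log^2n)$.

**Node identifiers and self-intersections.** We take from Huang et al. (2023) the use of identifiers on adjacent nodes, and the removal of degenerate patterns through products of messages. Root identifiers appear earlier in You et al. (2021). Expanding self-avoidance into diagrams of coincident positions is familiar from the lace expansion (Brydges & Spencer, 1985). In our setting, the weight (1) and the girth make the expansion exact after two corrections.

**Cycles in finite geometries.** Lazebnik et al. (2009) asked whether projective planes of the same order have the same cycle counts. Confirming a prediction of Voropaev (2013), Li (2026) showed that they first differ at length $28$, through their Fano subplanes. That proof eliminates nodes of small degree, as Glynn (1988) does when counting arcs. Appendix B adapts this strategy to quadrangles, where two adjacent nodes have to be eliminated together.

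## 6 A worked example

We report no numerical experiments. Equation (4) can be checked by hand on $K_4$, which has $g=3$, $C_3=4$, $C_4=3$ and no longer cycles. As shown in Appendix A.2, the right side of (4) equals $\frac1L\sum_w(1-A(w)+X(w))$.

| $L$ | $\operatorname{tr}B^L$ | $\sum_wA(w)$ | $\sum_wX(w)$ | Right side of (4) | $2C_L+C_{L/2}$ |
|---|---|---|---|---|---|
| 6 | 96 | 72 | 0 | 4 | 4 |
| 7 | 168 | 168 | 0 | 0 | 0 |
| 8 | 168 | 288 | 144 | 3 | 3 |

At length $8$ there are $24$ doubled tours. The other $144$ tours cover $K_4$ and use both edges of a perfect matching twice. Each of them is subtracted twice by $A$ and restored once by $X$.

## 7 Conclusion

We have studied how far message passing can count cycles in a graph of girth $g$. Identifiers on a root and two of its neighbors extend the range from $2g-1$ to $3g-1$. Generalized quadrangles show that no labeling of the root and its neighbors reaches $3g$ in general. It remains open whether the factor $\Delta$ in the running time can be removed, and what the exact limit is when $8\nmid g$.

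## A Counting power of I$^3$ message passing

We first prove two lemmas on the ways in which a short tour can meet itself.

Fix an $L$-tour $w$ with $L<3g$, and let $v_i$ be the tail of $a_i$. By Lemma 3.1, two visits to the same node are at least $g$ steps apart in both directions. Hence no node is visited three times.

A *contact* is a pair $\{i,j\}$ of distinct positions with $v_i=v_j$. Different contacts are disjoint. Two contacts $\{i,j\}$ and $\{i+\delta,j+\delta'\}$ with $\delta,\delta'\in\{\pm1\}$ are *linked*. A *band* is a connected component of this relation. Two pairs of positions *cross* if their four elements are distinct and alternate around $\mathbb Z_L$.

**Lemma A.1.** *Suppose $w$ is not doubled. Then every band has one of the forms*

$$
\{\{i+r,j+r\}:0\le r\le p\}\quad\text{(parallel)},\qquad\{\{i+r,j-r\}:0\le r\le p\}\quad\text{(antiparallel)}.
$$

*Its only links join consecutive contacts. Its positions form two disjoint intervals of $\mathbb Z_L$, which we call its strands.*

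*Proof.* The links at a contact $\{i,j\}$ correspond to the sign pairs $(\delta,\delta')$ with $v_{i+\delta}=v_{j+\delta'}$. Here the two positions are distinct because $g\ge3$. Since $v_{i-1}\ne v_{i+1}$ and $v_{j-1}\ne v_{j+1}$, two such sign pairs differ in both coordinates. So a contact has at most two links, and two links point in opposite directions. Each band is therefore a maximal run of one of the two kinds.

In an antiparallel run, the difference of the two positions changes by $2$ at each step and must stay in $[g,L-g]$. The run is thus finite, and its contacts are nested and distinct.

If a contact repeats in a parallel run, the run is periodic, so $v_r=v_{r+j-i}$ for all $r$. As no node is visited three times, this forces $j-i\equiv L/2$, and $w$ is doubled. Hence the contacts of a parallel run are distinct too. Distinct contacts are disjoint, which gives the two strands. ∎

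**Lemma A.2.** *Contacts in different bands cross, and there are at most two bands.*

*Proof.* Take contacts from different bands, at nodes $x$ and $y$. Suppose that two disjoint arcs of $\mathbb Z_L$ each join a visit to $x$ with a visit to $y$. Read both arcs as non-backtracking walks from $x$ to $y$. If these walks were equal, their corresponding positions would form a chain of linked contacts joining the two bands. So they are distinct, and by Lemma 3.1 their total length is at least $g$.

If the two contacts do not cross, the visits occur in the cyclic order $x,x,y,y$. The arc from $x$ to $x$ and the arc from $y$ to $y$ each have length at least $g$. The other two arcs have total length at least $g$. This gives $L\ge3g$, a contradiction.

If there are three bands, choose one contact from each. They cross pairwise, so the visits occur in a cyclic order $x,y,z,x,y,z$. Each of the three pairs of opposite arcs has total length at least $g$. Again $L\ge3g$. ∎

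### A.1 Proof of Theorem 4.1

Call $\{i,j\}$ a *chord* if $\kappa(a_i,a_j)\ne0$, and call this value its weight. A chord of weight $1$ is a contact with $a_i\neq a_j$. A chord of weight $-1$ has $a_j=\bar a_i$, and corresponds to a link between the contacts $\{i,j+1\}$ and $\{i+1,j\}$.

Simple and doubled tours have no chords, so $A=X=0$ for them. Any other tour has $\beta\in\{1,2\}$ bands by Lemma A.2. We list the chords of one band.

**Parallel band.** We have $a_{i+r}=a_{j+r}$ for $0\le r<p$, but not for $r=p$. So the band has a single chord, of weight $1$.

**Antiparallel band.** The band has $p+1$ chords $\{i+r,j-r\}$ of weight $1$, and $p$ chords $\{i+r,j-r-1\}$ of weight $-1$. Order them as

$$
\{i,j\},\ \{i,j-1\},\ \{i+1,j-1\},\ \{i+1,j-2\},\ \dots
$$

The first ends move only forward along one strand, and the second ends move only backward along the other. So no two of these chords cross.

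In both cases the chords of the band have total weight $1$, each has one end in each strand, and no two of them cross. It follows that $A(w)=\beta$.

The quantity $X(w)$ is the sum, over crossing pairs of chords, of the product of their weights. If $\beta=1$, then $X(w)=0$. If $\beta=2$, the four strands are disjoint intervals, and they alternate between the two bands by Lemma A.2. Every chord of one band then crosses every chord of the other, so $X(w)=1\cdot1=1$. In both cases $1-A(w)+X(w)=0$. ∎

### A.2 Proof of Theorem 4.2

**The formula.** Each $L$-cycle gives $2L$ simple tours, and each $(L/2)$-cycle gives $L$ doubled tours. Summing Theorem 4.1 over all tours gives

$$
2L\,C_L+L\,C_{L/2}=\operatorname{tr}B^L-\sum_wA(w)+\sum_wX(w). \tag{5}
$$

In a term of $A$ or $X$, distinguish one of its two or four positions and rotate the tour so that this position becomes $0$. Then cut the tour at all positions of the term. The pieces are arbitrary non-backtracking walks with a positive number of transitions between prescribed darts, and they are counted by the entries of $R$. Since $\kappa$ is symmetric, we obtain

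$$
\begin{aligned}
2\sum_wA(w)&=L\,[z^L]\sum_{a,c}\kappa(a,c)R_{ac}R_{ca},\\
4\sum_wX(w)&=L\,[z^L]\sum_{a,b,c,d}\kappa(a,c)\kappa(b,d)R_{ab}R_{bc}R_{cd}R_{da}.
\end{aligned}
$$

By (1), expanding (3) gives $Y_{ac}=\sum_{b,d}\kappa(b,d)\varphi(b)\psi(d)$. Substituting into (5) proves (4). The runs with $v'=v$ also give $\operatorname{tr}B^L=\sum_af_a^{(L)}(a)$. Thus (4) determines the numbers $C_L$ in increasing order of $L$.

**The model.** Under a labeling as in Definition 2.1, the darts $a$ and $c$ are recognized by the labels of their ends. All choices of $(v,v')$ for one root can run in parallel as coordinates of the state, and the updates (2) have the permitted form. In one further round, each dart computes the term of (3) belonging to its tail and divides it by the degree of the tail. It then subtracts half the term belonging to its edge. Summing over darts gives $Y_{ac}$. The values $R_{ac}R_{ca}$ and $f_a^{(L)}(a)$ are available at the dart $a$. The total contribution of a root does not depend on the labeling, so we average over labelings and sum over roots.

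**The cost.** One round of (2) takes $O(m)$ operations if the sum at each node is computed once. Equation (3) needs $O(m)$ products of polynomials of degree less than $3g$, each costing $O(g^2)$ operations. We perform the $\sum_ud_u^2\le2\Delta m$ runs one after another in the same $O(gm)$ words.

It remains to bound the integers. By Lemma 3.1, a non-backtracking walk of length at most $h=\lfloor(g-1)/2\rfloor$ is determined by its ends. Since $3g\le12h$, there are at most $n^{13}$ non-backtracking walks of any given length up to $3g$. Each integer in the computation is a signed sum of polynomially many products of at most four such counts. It therefore has $O(\log n)$ bits. ∎

### A.3 Proof of Proposition 4.1

**Part 1.** Give each edge $e$ a variable $y_e$, and multiply the row of $B$ indexed by a dart by the variable of its edge. Every tour is now weighted by the product of the variables along it. Theorem 4.1 holds for each tour separately, so the argument of Appendix A.2 applies with these weights. The right side of (4) becomes

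$$
2\sum_{L\text{-cycles }D}\ \prod_{e\in D}y_e+\sum_{(L/2)\text{-cycles }D}\ \prod_{e\in D}y_e^2,
$$

and it is computed by an arithmetic circuit of size $O(g^2\Delta m^2)$.

By Baur & Strassen (1983), all first partial derivatives of a polynomial can be computed with a constant factor increase in circuit size. At $y=1$, the derivative in $y_e$ is $2C_L(e)+2C_{L/2}(e)$, where $C_\ell(e)$ counts the $\ell$-cycles through $e$. For even $L$, Proposition 3.1 gives $C_{L/2}(e)=(B^{L/2})_{aa}$, where $a$ is either dart on $e$. This determines $C_L(e)$. The count at a node is half the sum of the counts at its edges.

**Part 2.** The cyclic group of order $Z$ acts on the Tanner graph by automorphisms, with node orbits of size $Z$. Roots in the same orbit contribute equally to $H$ and to the traces. It suffices to use one root from each orbit and multiply by $Z$. ∎

## B Counting limit of locally labeled message passing

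### B.1 Proof of Proposition 4.2

A partition of the nodes of a labeled graph is *equitable* if nodes in the same class have the same label and the same number of neighbors in each class. Its *profile* consists of these labels and numbers, together with the class sizes. By induction on the rounds, the state of a dart depends only on the profile and on the classes of its ends. The profile also gives the number of darts between any two classes. Hence it determines the result of a run.

Let $u$ be a root in a generalized $k$-gon, with labeled neighbors $u_1,u_2,\dots$. A node at distance $j$ from $u$, where $1\le j<k$, has a unique shortest path from $u$. Put it in class $(j,i)$ if this path passes through $u_i$. Let $\{u\}$ be one more class, and let the nodes at distance $k$ form the last class.

A node of class $(j,i)$ has one neighbor in the preceding class along its shortest path. All its other neighbors lie in class $(j+1,i)$, or in the last class if $j=k-1$. A node of the last class has a unique path of length $k-1$ to each $u_i$, so it has exactly one neighbor in each class $(k-1,i)$. The partition is therefore equitable. Its profile depends only on $k,s,t$ and on whether $u$ is a point or a line.

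In the $r$-subdivision, classify each new node by the classes of the two ends of its edge and by its distance from the end nearer to $u$. This partition is again equitable. All nodes on the subdivided edges at $u$ form singleton classes, so it handles every labeling with root $u$.

If the root is a new node, let $u$ be the point at the end of its edge. Number the line at the other end $1$, and number the other neighbors of $u$ arbitrarily. The same partition applies, because the root and its two neighbors are singleton classes. The profiles for the two labelings depend only on $k,s,t,r$ and the distance from the root to $u$.

Two polygons of the same order have equally many roots of each kind, so their outputs agree. ∎

### B.2 Small patterns in generalized quadrangles

Fix a generalized quadrangle $\Gamma$ of order $(s,t)$. A *pattern* is a simple bipartite graph whose two sides are designated as points and lines. All maps between patterns preserve these types.

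Let $\hom(F)$ and $\operatorname{inj}(F)$ count the homomorphisms and the injective homomorphisms from $F$ to $\Gamma$. For a partition $\pi$ of the nodes of $F$ into blocks of a single type, the *quotient* $F/\pi$ identifies each block to one node and merges parallel edges. Then

$$
\hom(F)=\sum_\pi\operatorname{inj}(F/\pi). \tag{6}
$$

We call a quantity *universal* if it is given by one polynomial in $s,t$ for all $\Gamma$.

Call $F$ *reducible* if it has a node of degree at most one, or two adjacent nodes of degree two. If $x$ has degree at most one, then

$$
\hom(F)=\lambda\hom(F-x). \tag{7}
$$

Here $\lambda$ is $s+1$ or $t+1$ if $x$ has degree one, and $(s+1)(st+1)$ or $(t+1)(st+1)$ if $x$ is isolated.

If $u,x,y,v$ is a path in which $x$ and $y$ have degree two, then

$$
\hom(F)=\hom(F-x-y)+(s+t)\hom(F-x-y+uv). \tag{8}
$$

This holds because a point and a line of $\Gamma$ are joined by one walk of length three if they are not incident, and by $s+t+1$ such walks if they are. Note that $F-x-y+uv$ is the quotient of $F$ that identifies $x$ with $v$ and $y$ with $u$.

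Call $F$ *$L$-traced* if it is a subgraph of a pattern in which some closed walk of length at most $L$ covers all nodes and edges. This property passes to subgraphs and quotients.

**Lemma B.1.** *Let $L\le24$. If $F$ is nonempty, $L$-traced and not reducible, and has no cycle shorter than $8$, then $F\cong S$ and $L=24$.*

*Proof.* Give weight $1$ to the nodes of degree two. Give weight $2$ to the other nodes, which have degree at least three and which we call branch nodes. The covering walk visits each node at least as often as its weight. So the nodes of each type have total weight at most $L/2\le12$.

**Case 1: two branch nodes $u,v$ are adjacent.** Grow a tree from the edge $uv$ by following all non-backtracking walks of length at most three away from it, on both sides. The nodes reached are distinct, because any two are joined by a non-backtracking walk of length at most seven.

The nodes $u$ and $v$ have at least four children in total. If a child has degree two, its own child is a branch node, so its subtree has weight at least $1+2+2=5$. If a child is a branch node, its subtree has weight at least $2+2+2=6$. The tree therefore has weight at least $4+4\cdot5=24$.

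Equality must hold. So the tree contains all nodes of $F$, and all its leaves have degree two in $F$. The second edge at a leaf closes a cycle of length at least eight, so it goes to a leaf on the other side. These two leaves make $F$ reducible, a contradiction.

**Case 2: every edge joins a branch node to a node of degree two.** A component of $F$ is then the $2$-subdivision of a simple triangle-free graph of minimum degree at least three. In such a graph, adjacent nodes have disjoint independent neighborhoods. So it has at least six nodes, and exactly six only if it is $K_{3,3}$.

The branch nodes of the component all have the same type, so there are at most $L/4\le 6$ of them. Thus the component is $S$ and $L=24$. It uses all the weight available to one type, so there is no other component. ∎

**Lemma B.2.** *Suppose $F$ is $22$-traced, or is $24$-traced and has fewer than $15$ nodes. Then $\hom(F)$ and $\operatorname{inj}(F)$ are universal.*

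*Proof.* The hypothesis passes to subgraphs and quotients, so we use induction on the number of nodes. The empty pattern is trivial. By (6) and induction, $\hom(F)-\operatorname{inj}(F)$ is universal, so it suffices to treat one of the two counts.

If $F$ has a cycle shorter than $8$, then $\operatorname{inj}(F)=0$. Otherwise $F$ is reducible by Lemma B.1, since $S$ has $15$ nodes. Then (7) or (8) shows that $\hom(F)$ is universal. ∎

Let $D$ be the $24$-cycle with alternating types.

**Lemma B.3.** *If a quotient $F$ of $D$ is reducible, then $\hom(F)$ is universal.*

*Proof.* A closed walk of length $24$ covers $F$. By Lemma B.2, it suffices to show that the patterns on the right of (7) or (8) are $22$-traced.

If $x$ has degree one, deleting all excursions to $x$ shortens the walk by at least two and leaves a walk covering $F-x$.

In the situation of (8), consider the pieces of the walk that have their ends in $\{u,v\}$ and a nonempty interior in $\{x,y\}$. Replace each piece with different ends by the edge $uv$, and delete each piece with equal ends. If some piece has different ends, the new walk is shorter by at least two and covers $F-x-y+uv$. Otherwise each of the edges $ux,xy,yv$ was used at least twice, so we have saved at least six steps. We then insert the detour $u,v,u$. In both cases $F-x-y+uv$ is $22$-traced, and so is its subgraph $F-x-y$. ∎

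### B.3 Proof of Theorem 4.3

**Step 1: isolating $S$.** Let $\mathcal P$ be the set of partitions $\pi$ for which $D/\pi$ has no cycle shorter than $8$, ordered by refinement. Its least element $\hat0$ is the partition into singletons. Quotients outside $\mathcal P$ have no injective homomorphism to $\Gamma$. Hence for $\pi\in\mathcal P$, equation (6) reads

$$
\hom(D/\pi)=\sum_{\rho\in\mathcal P,\ \rho\ge\pi}\operatorname{inj}(D/\rho).
$$

Let $\mu$ be the Möbius function of the poset $\mathcal P$. Each $24$-cycle of $\Gamma$ is the image of $24$ injective homomorphisms from $D$, so inversion gives

$$
24\,C_{24}(\Gamma)=\operatorname{inj}(D)=\sum_{\rho\in\mathcal P}\mu(\hat0,\rho)\hom(D/\rho). \tag{9}
$$

By Lemmas B.1 and B.3, every term is universal unless $D/\rho\cong S$. For such a term, (6) and Lemma B.2 allow us to replace $\hom(D/\rho)$ by $\operatorname{inj}(D/\rho)$, up to a universal quantity.

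**Step 2: the walks covering $S$.** A partition $\rho$ with $D/\rho\cong S$ comes from a closed walk of length $24$ that covers the $18$ edges of $S$. Each of the six branch nodes has odd degree and so needs an extra traversal of one of its edges. Every edge meets just one branch node, so this accounts for all six extra traversals.

By parity at the nodes of degree two, the repeated edges form three disjoint paths $u,x,v$. These paths subdivide a perfect matching of $K_{3,3}$. Their nine nodes are visited twice, and all other nodes once.

At the middle node $x$ of a repeated path there are two possibilities. Either both visits pass between $u$ and $v$, or the visits are $u,x,u$ and $v,x,v$. We call the path *passing* in the first case and *turning* in the second.

**Step 3: the coefficients.** A refinement $\pi$ of $\rho$ is specified by the set of those nine nodes whose two visits remain identified. We determine when $\pi\in\mathcal P$.

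A cycle of $D/\pi$ shorter than $8$ maps to a closed walk in $S$ whose edges form a tree. This walk uses each of its edges at least twice. An edge of $S$ that is not repeated has only one preimage in $D/\pi$, so the cycle lies over a single repeated path $u,x,v$. At most two edges lie over each of $ux$ and $xv$, so the cycle has the form $u,x',v,x''$. It exists exactly when the path is passing, the visits to $u$ are identified, the visits to $v$ are identified, and the visits to $x$ are not.

The interval $[\hat0,\rho]$ of $\mathcal P$ is therefore a product of three posets:

- A turning path contributes the poset of all subsets of $\{u,x,v\}$, with Möbius value $-1$.
- A passing path contributes the same poset with $\{u,v\}$ removed, with Möbius value $-(1-3+2)=0$.

Thus $\mu(\hat0,\rho)=-1$ if all three paths are turning, and $\mu(\hat0,\rho)=0$ otherwise.

A walk with three turning paths follows the subdivided hexagon complementary to the matching, and makes one excursion at each branch node. Fix one of the two assignments of types to $S$. There are $6$ matchings, $12$ starting positions of the correct type and $2$ directions, which gives $144$ such maps $D\to S$.

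The group $\operatorname{Aut}(S)$ has order $72$ and acts freely on these maps. Its orbits correspond to the partitions $\rho$, so there are two such partitions. Also, $\operatorname{inj}(S)$ is $72$ times the number of copies of $S$ with the chosen types. Summing over both assignments of types, (9) shows that $24\,C_{24}(\Gamma)+144\,N_S(\Gamma)$ is universal. This proves the formula.

**Step 4: comparing quadrangles.** Let $s=t=q$. For a set $U$ of points, write $U^\perp$ for the set of points collinear with all of $U$. If $x,y$ are not collinear, then $\{x,y\}^\perp$ consists of $q+1$ pairwise noncollinear points. The point $x$ is *regular* if $|\{x,y\}^{\perp\perp}|=q+1$ for all such $y$.

We use the following facts from Payne & Thas (2009, 3.1.2, 3.2.1, 3.2.2 and 5.2.1).

1. A generalized quadrangle of order $(q,q)$, with $q>1$, is isomorphic to $W(q)$ if and only if all its points are regular.
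2. For even $q$, the quadrangle $W(q)$ is self-dual.
3. Every oval $O$ of $PG(2,q)$ defines a generalized quadrangle $T_2(O)$ of order $(q,q)$. For even $q$, it is isomorphic to $W(q)$ only if $O$ is a conic.

A copy of $S$ whose branch nodes are points is the same as two triples $\{x,y,z\}$ and $\{x',y',z'\}$ of pairwise noncollinear points, with each point of one triple collinear with each point of the other. To count ordered copies, choose noncollinear $x,y$ and distinct $x',y'\in\{x,y\}^\perp$. Then choose

$$
z\in\{x',y'\}^\perp\setminus\{x,y\},\qquad z'\in\{x,y\}^\perp\setminus\{x',y'\}.
$$

The number of choices depends only on $q$, and a choice gives a copy exactly when $z$ and $z'$ are collinear. All choices succeed exactly when $\{x',y'\}^\perp=\{x,y\}^{\perp\perp}$ always holds, that is, when all points are regular.

By fact 1, $W(q)$ has strictly more such copies than any other quadrangle of its order. For even $q$, fact 2 and the dual argument show that $W(q)$ also has the largest possible number of copies whose branch nodes are lines. Hence $W(q)$ uniquely maximizes $N_S$, and so uniquely minimizes $C_{24}$.

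Finally, let $q\ge8$ be a power of $2$. Replacing one point of a conic by its nucleus gives an oval $O$. It shares $q\ge5$ points with the original conic, so it is not itself a conic. By fact 3, $T_2(O)$ is a quadrangle of order $(q,q)$ that is not isomorphic to $W(q)$. ∎
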